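# The Breakdown Point of the Shared Subspace in Triple Component Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the features shared by $N$ low-rank matrices when gross errors may destroy whole rows, whole columns, and whole sources. Such errors can make every individual matrix unrecoverable. Can the shared subspace still be found exactly? We answer this for rank-$r$, $\mu$-incoherent matrices with $\theta$-misaligned unique features. When an adversary may corrupt a fraction $\alpha$ of the readings of each feature, counted over all sources together, we determine the identifiability threshold exactly. It is the root of an explicit algebraic equation and equals $(1+o(1))\,\theta/(2\mu^4r^2)$ as $\mu^2r\to\infty$. An algorithm built from convex programs achieves exact recovery within an absolute constant of this threshold, with no dependence on condition numbers or initialization. When only the overall fraction of errors is bounded, the same algorithm attains the minimax error $\mu^2r\sqrt\alpha$, up to a constant, for $\alpha\lesssim\theta/(\mu^4r^2)$. Beyond $\theta/(\mu^4r^2)$, every estimator has constant error.

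## 1 Introduction

Data from related sources often contain a few common patterns together with patterns specific to each source. JIVE (Lock et al., 2013) and personalized PCA (Shi and Al Kontar, 2024) separate the two by least squares. Triple component matrix factorization (TCMF; Shi, Fattahi, and Al Kontar, 2024) adds a third component of sparse, arbitrarily large errors. It recovers all three components if every row and every column of every source has at most a fraction $\alpha=O(\theta/(\mu^4r^2))$ of errors. Its authors leave open a lower bound in terms of $\mu$, $\theta$, and $\alpha$.

Under this noise model, the sources do not need each other to remove the errors. Robust PCA cleans each matrix separately when $\alpha\lesssim1/(\mu^2r)$ (Hsu et al., 2011; Netrapalli et al., 2014). Intersecting the column spaces then gives the shared subspace for every $\theta>0$.

Collaboration matters for errors that one source cannot repair. A broken sensor ruins a row, a spoiled sample ruins a column, and a faulty site ruins a matrix. This leads to the following question.

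> **Question:** How much corruption can the shared features survive when the individual sources are beyond repair?

We show that the answer has order $\theta/(\mu^4r^2)$. Thus the rate in the TCMF theorem, although unnecessary in its own noise model, is the true limit against a much stronger adversary.

## 2 Problem Statement

For $i\in[N]$ we observe the $n\times m$ matrix
$$M_i=L_i+S_i,\qquad L_i=U_gV_{i,g}^T+U_{i,l}V_{i,l}^T,\qquad U_g^TU_{i,l}=0. \tag{1}$$
Rows are features and columns are samples. The shared subspace $\mathcal G=\operatorname{col}(U_g)$ has dimension $r_1\ge1$, and each unique subspace $\mathcal H_i=\operatorname{col}(U_{i,l})$ has dimension $r_2\geq1$. The matrix $L_i$ has rank $r=r_1+r_2$ and column space $\mathcal W_i=\mathcal G\oplus\mathcal H_i$. The errors $S_i$ may depend on all of $L_1,\dots,L_N$. Our target is $\mathcal G$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The orthogonal projection onto $\mathcal W$ is $P_{\mathcal W}$. The projection onto a coordinate set $T$ is $D_T$, its range is $\mathbb R^T$, and $x_T=D_Tx$. Two subspaces *agree outside $T$* if they have the same image under $D_{T^c}$. The symbol $\mathbb E_i$ denotes the average over sources.

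### 2.1 Challenges

*Challenge 1: There is no single matrix to clean.* One overwritten row can make $L_i$ unidentifiable, and the concatenation $[L_1,\dots,L_N]$ may have full row rank. We must measure how much of each column space survives an arbitrary error pattern. To find the exact threshold, we must do so without losing a constant.

*Challenge 2: Damaged subspaces need not intersect.* Each local estimate may be wrong on its own unknown set of rows. Averaging projections then gives only an approximation of $\mathcal G$. An exact method must handle both wrong coordinates and entirely wrong sources.

### 2.2 Summary of Contributions

**Exact threshold.** Theorem 1 gives the identifiability threshold under a per-feature error budget, for all $r_1,r_2$, $\mu>1$, and $\theta$.

**Convex algorithm.** Theorem 2 gives exact recovery within an absolute constant of the threshold. With no restriction on the placement of errors, it recovers $\mathcal G$ exactly outside the heavily corrupted features.

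**Minimax error.** Theorem 3 shows that the algorithm's error and breakdown point both have optimal order.

Section 3 reviews earlier work. Section 4 states the threshold, Section 5 the algorithm, and Section 6 its guarantee. Complete proofs are in the appendices.

## 3 Related Work

**Robust PCA.** Low-rank plus sparse decomposition was developed by Candès et al. (2011), Chandrasekaran et al. (2011), and Hsu et al. (2011). Xu et al. (2012) treat corrupted columns. Rahmani and Atia (2017) study random entry and column errors together, and discuss a program combining the two penalties. A total error budget of order $nm/(\mu^2r)^2$ for one matrix appears in Tanner and Vary (2020). Our local step combines entry, row, and column penalties. Its analysis borrows the oracle-problem idea of Xu et al. and the contraction argument of Hsu et al.

**Joint and individual feature extraction.** Misalignment was introduced by Shi and Al Kontar (2024). Our spectral step is that of AJIVE (Feng et al., 2018). Yang and Ma (2025) and Song et al. (2026) obtain minimax results for the shared subspace under dense random noise. These do not cover adversarial errors.

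**Robust shared and unique feature extraction.** RJIVE (Sagonas et al., 2017) and RaJIVE (Ponzi et al., 2021) have no exact recovery guarantee. Liu and Weng (2026) allow outlying sources, assuming that the entire eigenspaces of the other sources lie near a common center. The closest result is the TCMF theorem. It excludes destroyed rows, columns, and sources, and calls a solver for a nonconvex subproblem. Its tolerance also contains a factor $\kappa^{-20}$, where $\kappa$ is the condition number. Theorem 2 has none of these restrictions.

## 4 Identifiability Conditions

### 4.1 Sparsity

**Definition 1 (pooled sparsity).** Let $\alpha_j$ be the fraction of nonzero entries in row $j$ of $[S_1,\dots,S_N]$. Put $\alpha_{\max}=\max_j\alpha_j$ and $\bar\alpha=\frac1n\sum_j\alpha_j$.

The $\alpha$-sparsity assumed by TCMF implies $\bar\alpha\le\alpha_{\max}\le\alpha$. A bound on $\alpha_{\max}$ is much weaker: it allows every source to lose rows and columns, and some sources to be replaced entirely. A bound on $\bar\alpha$ restricts only the number of errors.

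### 4.2 Incoherence

**Definition 2.** Put $\nu=\mu^2r$. The matrix $L_i$ is $\mu$-incoherent if the diagonal entries of the projections onto its column and row spaces are at most $\nu/n$ and $\nu/m$, respectively. We call these entries *leverages*.

This is the usual condition in robust PCA. TCMF imposes it separately on the shared and unique parts. That version implies ours with $\kappa\mu$ in place of $\mu$: the leverages of $\mathcal G$ and $\mathcal H_i$ add, and each column of $L_i$ has squared norm at most $\|L_i\|^2\mu^2r/m$. Ours implies that version with $\mu\sqrt{r/\min(r_1,r_2)}$ in place of $\mu$.

### 4.3 Misalignment

**Definition 3.** For $0<\theta<1$, the sources are $\theta$-misaligned if $\|\mathbb E_iP_{\mathcal H_i}\|\le1-\theta$.

In this case $\mathcal G=\bigcap_i\mathcal W_i$. We call $(L_i)$ *admissible* if it satisfies (1) and Definitions 2 and 3, for given $r_1,r_2,\mu,\theta$.

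### 4.4 The Exact Threshold

For $0\le\beta\le1/(\nu+1)$, define
$$\Theta(\beta)=r_1\beta+\frac{\beta}{1-r_1\beta}\Big(\sqrt{1-\nu\beta}+\sqrt{(\nu-r_1)(1-(r_1+1)\beta)}\Big)^2 .$$
This function increases strictly from $0$ to $1$ (Lemma 1).

**Theorem 1 (Identifiability threshold).** *Let $\mu>1$ and $\alpha^\star=\Theta^{-1}(\theta)/(2\nu)$.*

*(a) If $\alpha<\alpha^\star$, then for all $n,m,N$, any two admissible decompositions of the same data with $\alpha_{\max}\le\alpha$ have the same shared subspace.*

*(b) If $\alpha>\alpha^\star$, then for all sufficiently large $n,m,N$, some data have two such decompositions with different shared subspaces. All nonzero singular values of their low-rank parts can be taken arbitrarily close to $1$.*

*Moreover,*
$$\frac{\theta}{2\nu(\nu+1+2\sqrt{\nu-r_1})}\le\alpha^\star\le\frac{\theta}{2\nu(\nu+1)}. \tag{2}$$

The two factors of $\nu$ have different origins. A latent factor may be visible in only $m/\nu$ samples, so the adversary can put a feature in doubt in a fraction $\beta=2\nu\alpha$ of the sources. A fraction $\beta$ of the features can in turn carry about $\nu\beta$ of the misalignment. Identifiability ends when they can carry all of it.

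## 5 Algorithm

Put $a=\sqrt{\nu/n}$ and $b=\sqrt{\nu/m}$.

### 5.1 Local Convex Optimization

Each source solves
$$\begin{aligned}\min\quad&\|X\|_*+2ab\|S^{\rm e}\|_1+2a\sum_j\|S^{\rm r}_{j,:}\|+2b\sum_k\|S^{\rm c}_{:,k}\|\\ \text{s.t.}\quad&X+S^{\rm e}+S^{\rm r}+S^{\rm c}=M_i .\end{aligned} \tag{3}$$
The three penalties absorb scattered errors, bad rows, and bad columns. The source reports the column space $\hat{\mathcal W}_i$ of a minimizing $X$.

### 5.2 Robust Intersection

We measure the distance to the reported subspaces by
$$\|x\|_\sharp=\min_{x=y+s}\big(\|y\|+a\|s\|_1\big),\qquad F(z)=\mathbb E_i\min_{w\in\hat{\mathcal W}_i}\|z-w\|_\sharp .$$
The norm $\|\cdot\|_\sharp$ is a $K$-functional from interpolation theory. Its $\ell_1$ part permits exact correction of wrong coordinates, and its $\ell_2$ part limits the influence of a wrong source. The function $F$ is a seminorm.

**Algorithm 1.** Input: $(M_i)$, $\nu$, $\theta$.

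1. Compute each $\hat{\mathcal W}_i$ from (3).
2. Let the $\hat r_1$ columns of $B$ be an orthonormal basis for the eigenspaces of $I-\mathbb E_iP_{\hat{\mathcal W}_i}$ with eigenvalue at most $\theta/2$.
3. Set $\mathcal Z=\{0\}$ and repeat $\hat r_1$ times:
   - Choose a unit vector $c\in\mathbb R^{\hat r_1}$ orthogonal to $B^T\mathcal Z$.
   - Minimize $F(z)$ subject to $B^Tz=c$, and replace $\mathcal Z$ by $\mathcal Z+\operatorname{span}(z)$.
   - While some $j$ has $\|P_{\mathcal Z}e_j\|>2a$, replace $\mathcal Z$ by $D_{\{j\}^c}\mathcal Z$.
4. Return $\hat{\mathcal G}=\mathcal Z$.

The algorithm solves $N$ semidefinite programs and $\hat r_1$ second-order cone programs, all of polynomial size. It uses one round of communication and needs neither rank as input. As usual in convex recovery, the guarantee concerns exact minimizers.

## 6 Recovery Analysis

**Theorem 2 (Recovery).** *Suppose that $(L_i)$ is admissible and $\bar\alpha\le10^{-12}\theta/\nu^2$. Let $K=\{j:\alpha_j>10^{-8}/\nu\}$. Then $\hat{\mathcal G}$ has dimension $r_1$, agrees with $\mathcal G$ outside $K$, and satisfies*
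$$\|P_{\hat{\mathcal G}}-P_{\mathcal G}\|\le4\sqrt{\nu|K|/n}\le4\cdot10^4\,\nu\sqrt{\bar\alpha}.$$
*In particular, $\hat{\mathcal G}=\mathcal G$ whenever $\alpha_{\max}\le10^{-12}\theta/\nu^2$.*

If the errors are also $10^{-8}/\nu$-sparse in the sense of TCMF, then $K$ is empty and (3) returns $L_i$ itself (Lemma 4). All three components are then recovered.

Let $\mathfrak R(\alpha)=\inf_{\hat{\mathcal G}}\sup\|P_{\hat{\mathcal G}}-P_{\mathcal G}\|$, where the infimum is over all estimators and the supremum is over admissible models with $\bar\alpha\le\alpha$.

**Theorem 3 (Optimality).** *Suppose $\nu>r+1$ and fix $\alpha>0$. For all sufficiently large $n,m,N$:*

*(a) If $\alpha\le1/(4\nu^2)$, then $\mathfrak R(\alpha)\ge\nu\sqrt\alpha/2$.*

*(b) If $\alpha>\theta/\nu^2$, then $\mathfrak R(\alpha)\ge1/2$.*

*(c) If $\alpha>1/(2\nu)$, errors confined to one feature $j$, with $\alpha_j\le\alpha$, can prevent exact recovery.*

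Misalignment therefore determines where recovery breaks down, but it does not affect the order of the error below that point. The minimax error passes from $O(\sqrt\theta)$ to a constant while $\alpha$ changes by only an absolute factor. Part (c) shows that the cutoff defining $K$ has the right order.

### 6.1 Proof Sketch of Theorem 2

**Step 1: From entries to rows.** Program (3) always returns an incoherent subspace. If a source has at most a small multiple of $nm/\nu^2$ errors, this subspace is exact outside the source's heavily corrupted rows (Lemma 4).

**Step 2: A coarse estimate.** The columns of $B$ span an incoherent subspace near $\mathcal G$ (Lemma 5).

**Step 3: Exactness.** Misalignment gives a lower bound in the norm $\|\cdot\|_\sharp$ that outweighs all the damaged rows and sources. Every minimizer of $F$ therefore matches a vector of $\mathcal G$ outside $K$ (Lemma 6).

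**Step 4: Progress.** Each round adds one dimension of $\mathcal G$, and trimming affects only coordinates in $K$ (Lemma 7).

## 7 Conclusion

Shared features can be recovered exactly from sources that are individually unrecoverable. The limit has order $\theta/(\mu^4r^2)$, and under a per-feature budget it is exactly $\alpha^\star$. Our algorithm reaches this limit only up to a constant, which we have not optimized. Whether an efficient method reaches $\alpha^\star$ itself remains open, as does stability under additional dense noise.

## Appendix A. Proof of Theorem 1

### A.1 The Function $\Theta$

For $p,q>0$, put $\gamma=(p+q-1)^2/(4pq)$. Expanding $|1-pe^{2\mathrm i\varphi}-qe^{-2\mathrm i\chi}|^2\ge0$ gives a form of Wolstenholme's inequality:
$$\sin^2(\varphi+\chi)\le\gamma+\frac{\sin^2\varphi}{q}+\frac{\sin^2\chi}{p}. \tag{4}$$
If $\varphi,\chi>0$ and $\varphi+\chi<\pi/2$, equality holds for $p=\sin2\chi/\sin2(\varphi+\chi)$ and $q=\sin2\varphi/\sin2(\varphi+\chi)$.

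**Lemma 1.** *For $0<\beta<1/(\nu+1)$,*
$$\Theta(\beta)=\min_{p,q>0}\Big\{\gamma+\beta\Big[(1-\gamma)r_1+\frac1q+\frac{\nu-r_1}{p}\Big]\Big\},$$
*and the minimum is attained with $\gamma<1$. The function $\Theta$ is concave and strictly increasing, and (2) holds.*

*Proof.* Define acute angles by
$$\sin^2\varphi=x:=\frac{\beta}{1-r_1\beta},\qquad\sin^2\chi=y:=(\nu-r_1)x. \tag{5}$$
Since $x+y<1$, we have $\varphi+\chi<\pi/2$. The addition formula gives
$$\Theta(\beta)=r_1\beta+(1-r_1\beta)\sin^2(\varphi+\chi)<1. \tag{6}$$
The first assertion follows from (4) and its equality case, and it implies concavity. Direct calculation gives $\Theta(0)=0$, $\Theta(1/(\nu+1))=1$, and $\Theta'(0)=\nu+1+2\sqrt{\nu-r_1}$. Concavity and (6) imply strict increase, as well as $(\nu+1)\beta\le\Theta(\beta)\le\Theta'(0)\beta$. This gives (2). ∎

### A.2 Below the Threshold

The next lemma uses volume sampling (Deshpande et al., 2006).

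**Lemma 2.** *Let $L,L'$ be $n\times m$ matrices, where $L'$ has rank $r$ and is $\mu$-incoherent. Suppose they differ in $d_j$ entries of row $j$. There is a random set $R\subseteq[n]$ such that always $\operatorname{col}(L')\subseteq\operatorname{col}(L)+\mathbb R^R$, and $\Pr(j\in R)\le\nu d_j/m$ for every $j$.*

*Proof.* Let $V\in\mathbb R^{m\times r}$ be an orthonormal basis of the row space of $L'$, with rows $v_k^T$. Choose an $r$-subset $J\subseteq[m]$ with probability $\det(V_{J,:})^2$. By Cauchy–Binet these probabilities sum to one, and
$$\Pr(k\notin J)=\det(I-v_kv_k^T)=1-\|v_k\|^2\ge1-\nu/m.$$
The columns of $L'$ indexed by $J$ span $\operatorname{col}(L')$. Let $R$ be the set of rows in which these columns differ from those of $L$. The inclusion follows, and a union bound gives the probability estimate. ∎

**Lemma 3.** *Let $(L_i)$ be admissible, and put $\ell_j=\|P_{\mathcal G}e_j\|^2$. Suppose a unit vector $z\perp\mathcal G$ lies in $\mathcal W_i+\mathbb R^R$. If $p,q>0$ and $\gamma\le1$, then*
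$$1-\|P_{\mathcal H_i}z\|^2\le\gamma+\sum_{j\in R}\Big[(1-\gamma)\ell_j+\frac{z_j^2}{q}+\frac{\nu/n-\ell_j}{p}\Big].$$

*Proof.* Write $z=w+s$ with $w\in\mathcal W_i$ and $s\in\mathbb R^R$. If $s\in\mathcal G$, the left side is zero. Otherwise put
$$u=s/\|s\|,\qquad\sigma=\|P_{\mathcal G}u\|^2<1,\qquad u'=(u-P_{\mathcal G}u)/\sqrt{1-\sigma}.$$
Projecting onto $\mathcal G^\perp$ gives $z=w'+tu'$ with $w'\in\mathcal H_i$ and $t\in\mathbb R$.

Define $\varphi,\chi\in[0,\pi/2]$ by $\sin\varphi=|z^Tu'|$ and $\sin\chi=\|P_{\mathcal H_i}u'\|$. The angle $\psi$ between $z$ and $\mathcal H_i$ is at most $\varphi+\chi$. This is trivial if $\varphi=\pi/2$. Otherwise $z$ and $w'$ have the same nonzero projection onto $u'^\perp$, which makes angle $\varphi$ with $z$ and at most $\chi$ with $w'$.

Decrease $\varphi,\chi$ until their sum is $\psi$ and apply (4). Then
$$\sin^2\psi\le\sigma+(1-\sigma)\sin^2\psi\le\gamma+(1-\gamma)\sigma+\frac{(z^Tu)^2}{q}+\frac{\|P_{\mathcal H_i}u\|^2}{p}.$$
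Finally, $\|Pu\|^2\le\sum_{j\in R}\|Pe_j\|^2$ for every matrix $P$, and $\|P_{\mathcal H_i}e_j\|^2\le\nu/n-\ell_j$. ∎

*Proof of Theorem 1(a).* We may assume $\alpha>0$. Put $\beta=2\nu\alpha$, so $\Theta(\beta)<\theta$. Suppose $(L_i)$ and $(L_i')$ explain the same data and $\mathcal G'\ne\mathcal G$. Take $u\in\mathcal G'\setminus\mathcal G$ and normalize $u-P_{\mathcal G}u$ to a unit vector $z$.

Choose $i$ uniformly, and then choose $R$ by Lemma 2 for $L_i,L'_i$. We have $z\in\mathcal W_i+\mathbb R^R$. The two models differ in at most $2\alpha Nm$ readings of each feature, so $\Pr(j\in R)\le\beta$.

Apply Lemma 3 with the minimizing $p,q$ of Lemma 1 and take expectations. The summands are nonnegative, $\sum_j\ell_j=r_1$, and $\sum_jz_j^2=1$. Therefore
$$\theta\le\mathbb E_i\big(1-\|P_{\mathcal H_i}z\|^2\big)\le\Theta(\beta),$$
a contradiction. ∎

### A.3 Above the Threshold

Let $\alpha>\alpha^\star$. By continuity, choose rational $\tilde\nu\in(r,\nu)$ and $\beta\in(0,1/(\nu+1))$ with $\beta<2\alpha\tilde\nu$ and $\tilde\Theta(\beta)>\theta$. Here $\tilde\Theta$ is $\Theta$ with $\tilde\nu$ in place of $\nu$. Define $x,y,\varphi,\chi$ by (5), also using $\tilde\nu$.

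Write $\bar1_T$ for the unit vector that is positive and constant on $T$ and zero elsewhere. A *balanced $d$-space on $T$* is obtained by splitting $T$ into $d$ equal parts and taking one vector supported on each part, with equally many entries $+1$ and $-1$. It is orthogonal to $\bar1_T$ and has leverage $d/|T|$ throughout $T$. For $d=0$ it is the zero space.

**Step 1: A family of subspaces.** Take $n_0$ large and divisible enough for the following construction. Partition $[n_0]$ into blocks $T_1,\dots,T_{r_1}$ of size $n_0/\tilde\nu$ and a remainder $T_0$ of size $n'=n_0(\tilde\nu-r_1)/\tilde\nu$. Put $u_k=\bar1_{T_k}$ for $k\in[r_1]$, and $f=\bar1_{T_0}$. Draw a pair $(\mathcal H,R)$ as follows.

- *Type $k\in[r_1]$, with probability $\beta$ each.* Set $R=T_k$, and let $\mathcal H$ be a balanced $r_2$-space on $T_0$.
- *Type $0$, with probability $1-r_1\beta$.* Take $R\subset T_0$ of size $xn'$. Let $\mathcal H$ be spanned by a balanced $(r_2-1)$-space on $T_0\setminus R$ and the unit vector
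$$w=\sqrt{1-y}\,\bar1_{T_0\setminus R}-\sqrt y\,\bar1_R.$$

In both cases, apply a uniformly random permutation of $T_0$. Every coordinate then belongs to $R$ with probability $\beta$.

All leverages of $\operatorname{span}(u_1,\dots,u_{r_1})\oplus\mathcal H$ are at most $\tilde\nu/n_0=(\tilde\nu-r_1)/n'$. Indeed, the values occurring on $T_0$ are $r_2/n'$, $y/(xn')$, and $(r_2-y)/((1-x)n')$.

The matrix $\mathbb EP_{\mathcal H}$ is supported on $T_0\times T_0$, commutes with permutations of $T_0$, and has trace $r_2$. Its eigenvalues on $f^\perp$ are thus at most $r_2/(n'-1)<1-\theta$. Since $w^Tf=\cos(\varphi+\chi)$, equation (6) shows that its eigenvalue on $f$ is $1-\tilde\Theta(\beta)<1-\theta$.

**Step 2: Arbitrary large dimensions.** For large $N$, choose $N$ pairs $(\mathcal H_i,R_i)$ whose empirical distribution approximates this finite distribution. Then $\|\mathbb E_iP_{\mathcal H_i}\|<1-\theta$, and each coordinate lies in fewer than $2\alpha\tilde\nu N$ of the sets $R_i$.

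For large $n$, embed $\mathbb R^{n_0}$ isometrically in $\mathbb R^n$ by repeating each coordinate $\lfloor n/n_0\rfloor$ times, rescaling, and padding with zeros. We keep the same notation. All leverages are now strictly below $\nu/n$.

For large $m$, choose an integer $d$ with $m/\nu<2d\le m/\tilde\nu$. Let $V=[\bar1_{C_1},\dots,\bar1_{C_r}]$ for disjoint sets $C_k\subset[m]$ of size $2d$.

**Step 3: The first model.** For small $\eta>0$, put
$$\mathcal G=\operatorname{span}\{u_k+\eta f:k\in[r_1]\},\qquad\mathcal W_i=\mathcal G+\mathcal H_i.$$
The unique subspace is now the orthogonal complement of $\mathcal G$ in $\mathcal W_i$. By continuity, the leverage and misalignment inequalities remain strict.

We have $f\notin\mathcal G$. However, for each $i$ there is $s_i\in\mathbb R^{R_i}$ with $f-s_i\in\mathcal W_i$. For type $k$, take $s_i=-u_k/\eta$. For type $0$, subtract from $f$ the multiple of $w$ that matches it outside $R_i$.

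Fix a unit vector $g\in\mathcal G$. Let $U_i$ be an orthonormal basis of $\mathcal W_i$ with first column $g$, and set $L_i=U_iV^T$.

**Step 4: The second model.** For small $\delta>0$, put
$$\delta_i=\frac{\delta}{1+\delta g^T(f-s_i)},\qquad L_i'=(I+\delta_is_ig^T)L_i=L_i+\delta_is_i\bar1_{C_1}^T.$$
The invertible map $I+\delta_is_ig^T$ fixes $\mathcal G\cap g^\perp$ and sends $g+\delta(f-s_i)\in\mathcal W_i$ to $g+\delta f$. Hence every $\operatorname{col}(L_i')$ contains
$$\mathcal G'=(\mathcal G\cap g^\perp)+\operatorname{span}(g+\delta f)\ne\mathcal G.$$
By continuity, $(L_i')$ is admissible for small $\delta$, with nonzero singular values arbitrarily close to $1$.

**Step 5: Common data.** Let $M_i$ equal $L_i'$ on half of the columns in $C_1$, and $L_i$ elsewhere. Under either model, each feature has at most $2\alpha\tilde\nu Nd\le\alpha Nm$ errors. This proves Theorem 1(b). ∎

## Appendix B. Proof of Theorem 2

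Throughout, $\varepsilon=10^{-2}$. A subspace $\mathcal W\subseteq\mathbb R^n$ is *$t$-flat* if $\|P_{\mathcal W}e_j\|\le ta$ for all $j$. Equivalently, $\|w\|_\infty\le ta\|w\|$ for all $w\in\mathcal W$. The spaces $\mathcal G,\mathcal H_i,\mathcal W_i$ are $1$-flat. Lemma 8 in Appendix D collects the elementary consequences of flatness.

### B.1 The Local Program

**Lemma 4.** *For any input, the column space of every minimizing $X$ in (3) is $2$-flat.*

*Suppose further that the input is $M=L+S$, where $L$ has rank $r$ and is $\mu$-incoherent. Let $R\subseteq[n]$ and $C\subseteq[m]$ satisfy $|R|\le\varepsilon^2/a^2$ and $|C|\le\varepsilon^2/b^2$. Assume that $\Omega=\operatorname{supp}(S)\cap(R^c\times C^c)$ has at most $\varepsilon^2/b^2$ entries per row and $\varepsilon^2/a^2$ per column. Then $X=L$ on $R^c\times C^c$, and $\operatorname{col}(X)$ agrees with $\operatorname{col}(L)$ outside $R$.*

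*Proof.* The optimality conditions provide $Y\in\partial\|X\|_*$ with row norms at most $2a$. If $X=\hat U\hat\Sigma\hat V^T$ is a compact SVD, then $\hat U=Y\hat V$. This proves flatness. For the remaining claims we construct a dual certificate.

*Notation.* Call the complement of $R^c\times C^c$ the *cross*. For an $n\times m$ matrix, write $X_\circ=D_{R^c}XD_{C^c}$ and $X_\times=X-X_\circ$. Define
$$[E]_a=\max\{\|E\|,\ \max_j\|E_{j,:}\|/a\},\qquad \|Y\|_\diamond=\max\{[Y]_a,\ [Y^T]_b,\ \|Y\|_\infty/(ab)\},$$
with $[\cdot]_b$ defined likewise. Then $[EH]_a\le[E]_a\|H\|$ and $\|EE'^T\|_\diamond\le[E]_a[E']_b$.

Deleting $R$ removes at most $\varepsilon^2$ of the squared norm of any vector in $\operatorname{col}(L)$, and similarly for $C$ and the row space. Thus $L_\circ$ has rank $r$ and column space $D_{R^c}\operatorname{col}(L)$. Orthonormal bases $U_0,V_0$ of its column and row spaces satisfy
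$$[U_0]_a,\ [V_0]_b\le\omega:=(1-\varepsilon^2)^{-1/2}.$$
Put $P_1=U_0U_0^T$, $\bar P_1=P_1+D_R$, and $\Pi_1=I-\bar P_1$. Define $P_2,\bar P_2,\Pi_2$ likewise from $V_0$ and $C$. Let $\mathcal TZ=P_1Z+ZP_2-P_1ZP_2$.

If $Z$ is supported on $\Omega$ and $\|Z\|_\infty\le tab$, the row and column counts give
$$\|Z\|\le t\varepsilon^2,\qquad[Z]_a,\ [Z^T]_b\le t\varepsilon,\qquad\|\mathcal TZ\|_\diamond\le3t\varepsilon. \tag{7}$$

*An oracle problem.* Restrict (3) by the following requirements:

- $X=\bar P_1X\bar P_2$ and $X_\circ=L_\circ$;
- $S^{\rm r}$ is supported on the rows $R$;
- $S^{\rm c}$ is supported on the columns $C$.

These force $S^{\rm e}_\circ=S_\circ$. Up to the constant $2ab\|S_\circ\|_1$, the restricted problem minimizes $\|X\|_*+\Phi((M-X)_\times)$. Here $\Phi$ is the norm on cross-supported matrices given by the cheapest allowed split among the three penalties.

Let $\tilde X=\tilde U\tilde\Sigma\tilde V^T$ be a compact SVD of a minimizer. There are subgradients $Y_1\in\partial\|\tilde X\|_*$ and $A\in\partial\Phi((M-\tilde X)_\times)$ whose difference is orthogonal to the feasible directions. The matrix $A$ is cross-supported. Its entries are at most $2ab$ in absolute value, its rows in $R$ have norm at most $2a$, and its columns in $C$ have norm at most $2b$. Consequently,
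$$[AD_C]_a\le2\varepsilon,\qquad[A^TD_R]_b\le2\varepsilon,\qquad\|A\|\le4\varepsilon. \tag{8}$$
Replace $Y_1$ by $\bar P_1Y_1\bar P_2$, which is still a subgradient. The orthogonality condition then gives
$$Y_1=\bar P_1A\bar P_2+U_0\Gamma V_0^T,\qquad\|\Gamma\|\le1.$$

Since $\tilde V=Y_1^T\tilde U$, we have $\|D_C\tilde V\|\le\|Y_1D_C\|\le2\varepsilon$. Also $\tilde V=P_2\tilde V+D_C\tilde V$, so
$$\|V_0^T\tilde Vv\|\ge\sqrt{1-4\varepsilon^2}\,\|v\|\quad\text{for all }v.$$
Hence $\operatorname{rank}\tilde X\le r$. Equality holds because $\tilde X_\circ=L_\circ$, so $V_0^T\tilde V$ is invertible. The same argument applies to $U_0^T\tilde U$. Define
$$J_1=D_R\tilde U(U_0^T\tilde U)^{-1}U_0^T,\qquad J_2=D_C\tilde V(V_0^T\tilde V)^{-1}V_0^T.$$
Then $(D_R-J_1)\tilde U=0$, $(D_C-J_2)\tilde V=0$, and $[J_1^T]_a,[J_2^T]_b\le3\varepsilon$. The matrix
$$E=\Pi_1AJ_2+J_1^TA\Pi_2$$
vanishes on the cross. By (8), $\|E\|_\diamond\le2(1+\omega)(2\varepsilon)(3\varepsilon)\le\varepsilon$.

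*The certificate.* By (7), the map $Z\mapsto(\mathcal TZ)|_\Omega$ contracts $\|\cdot\|_\infty$ by a factor $3\varepsilon$ on matrices supported on $\Omega$. There is therefore a $Z$ supported on $\Omega$ for which
$$Y=A+U_0\Gamma V_0^T+Z-(E+\mathcal TZ)$$
equals $2ab\operatorname{sgn}(S)$ on $\Omega$. It satisfies
$$\|Z\|_\infty\le\frac{2+\omega^2+\varepsilon}{1-3\varepsilon}\,ab\le4ab,\qquad\|E+\mathcal TZ\|_\diamond\le13\varepsilon.$$

On the cross, $Y=A$. Outside the cross and $\Omega$, its entries have absolute value at most $(\omega^2+13\varepsilon)ab<2ab$. Its rows outside $R$ have norm at most $(\omega^2+19\varepsilon)a<2a$. Likewise, its columns outside $C$ have norm below $2b$.

Furthermore,
$$Y-Y_1=\Pi_1A(D_C-J_2)+(D_R-J_1)^TA\Pi_2+\Pi_1Z\Pi_2 .$$
Each term is annihilated by $\tilde U^T$ on the left and by $\tilde V$ on the right. Thus $Y=\tilde U\tilde V^T+W$ with $\tilde U^TW=0$ and $W\tilde V=0$. Since $U_0\Gamma V_0^T$ has rank at most $r$,
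$$\sigma_{r+1}(Y)\le4\varepsilon+4\varepsilon^2+13\varepsilon<1.$$
The term $\tilde U\tilde V^T$ already contributes $r$ singular values equal to $1$, so $\|W\|<1$.

*Conclusion.* These bounds show that every feasible point of (3) has objective at least $\langle Y,M\rangle$. The oracle solution attains this value. Hence, at any minimizer, each of the four terms of the objective equals the inner product of $Y$ with the corresponding variable.

The strict inequalities force $S^{\rm r}$ and $S^{\rm c}$ to be cross-supported, and $S^{\rm e}_\circ$ to be supported on $\Omega$. They also force the column and row spaces of $X$ into those of $\tilde X$. So $X_\circ-L_\circ$ is supported on $\Omega$ and fixed by $\mathcal T$. By (7) it is zero.

Finally, $D_{R^c}\operatorname{col}(X)\subseteq\operatorname{col}(U_0)$, and equality holds because $X_\circ=L_\circ$. ∎

### B.2 The Spectral Step

Put
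$$\xi=\bar\alpha\nu^2/\varepsilon^4\le10^{-4}\theta\le\varepsilon^2.$$
Call a source *good* if it has at most $\varepsilon^4nm/\nu^2$ errors, and *bad* otherwise. For a good source, let $R_i$ be the rows with more than $\varepsilon^2m/\nu$ errors, and $C_i$ the columns with more than $\varepsilon^2n/\nu$ errors. Lemma 4 applies, so $\hat{\mathcal W}_i$ agrees with $\mathcal W_i$ outside $R_i$. For a bad source, set $R_i=\emptyset$.

Write $\rho_i=a^2|R_i|$. Counting errors gives
$$\frac{\#\{\text{bad sources}\}}N\le\xi,\qquad\rho_i\le\varepsilon^2,\qquad\mathbb E_i\rho_i\le\varepsilon^2\xi,\qquad a^2|K|\le\xi, \tag{9}$$
and
$$\#\{i:j\in R_i\}\le\varepsilon^2N\quad\text{for every }j\notin K. \tag{10}$$

**Lemma 5.** *We have $\hat r_1=r_1$ and $\|B^Tx\|\le3\|x\|_\sharp$ for all $x$. For $g\in\mathcal G$, both $\|B^Tg\|$ and $\|B^Tg_{K^c}\|$ are at least $\frac34\|g\|$.*

*Proof.* Lemma 8(c) and (9) give $\mathbb E_i\|P_{\hat{\mathcal W}_i}-P_{\mathcal W_i}\|^2\le2\xi$. Put $Q=I-\mathbb E_iP_{\mathcal W_i}$ and $\hat Q=I-\mathbb E_iP_{\hat{\mathcal W}_i}$. For unit $x$, Minkowski's inequality yields
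$$\big|\sqrt{x^T\hat Qx}-\sqrt{x^TQx}\big|\le\sqrt{2\xi}.$$
The matrix $Q$ vanishes on $\mathcal G$ and is at least $\theta$ on $\mathcal G^\perp$. By the min–max principle, $\hat Q$ has $r_1$ eigenvalues at most $2\xi$, and all its other eigenvalues exceed $\theta/2$.

For unit $g\in\mathcal G$, it follows that $\|B^Tg\|^2\ge1-4\xi/\theta$. Since $\|g_K\|\le\sqrt\xi$, both lower bounds hold. Finally, $BB^T\preceq2\,\mathbb E_iP_{\hat{\mathcal W}_i}$, so $\operatorname{col}(B)$ is $3$-flat. Apply Lemma 8(a). ∎

### B.3 Exactness of the Intersection

**Lemma 6.** *For any $c$, every minimizer $z$ of $F$ subject to $B^Tz=c$ satisfies $z_{K^c}\in D_{K^c}\mathcal G$.*

*Proof.* By Lemma 5, there is $g\in\mathcal G$ such that $h=(z-g)_{K^c}$ satisfies $B^Th=0$. Then $z'=z-h$ is feasible and equals $g$ outside $K$. We show that $h=0$.

For a good source, let $\hat w_i\in\hat{\mathcal W}_i$ attain the minimum in $F(z)$. Let $\hat g_i\in\hat{\mathcal W}_i$ equal $g$ outside $R_i$. Put $\hat v_i=\hat w_i-\hat g_i$, and let $v_i\in\mathcal W_i$ equal $\hat v_i$ outside $R_i$. For a bad source, put $v_i=0$. For all sources, define
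$$y_i=h-v_i,\qquad\lambda_i=a\|h_{R_i}\|_1,\qquad T_i=R_i\cup K,\qquad t_i=a^2|T_i|,$$
and let $\Delta=\mathbb E_i\|y_i\|_\sharp$. By (9), $t_i\le2\varepsilon^2$ and $\mathbb E_it_i\le2\xi$.

*Optimality.* For a good source, $z'-\hat g_i$ is supported on $T_i$, and $z-\hat w_i=(z'-\hat g_i)+(h-\hat v_i)$. Lemma 8 gives
$$\begin{aligned}\|z-\hat w_i\|_\sharp-\|z'-\hat g_i\|_\sharp&\ge\tfrac12\|(y_i)_{T_i^c}\|_\sharp-a\|(h-\hat v_i)_{T_i}\|_1\\&\ge\tfrac12\big(\|y_i\|_\sharp-\lambda_i-t_i\|v_i\|\big)-\lambda_i-3t_i\|v_i\|.\end{aligned}$$
For a bad source, the distances of $z$ and $z'$ to $\hat{\mathcal W}_i$ differ by at most $\|h\|_\sharp=\|y_i\|_\sharp$. Since $F(z)\le F(z')$,
$$\Delta\le3\,\mathbb E_i\lambda_i+7\,\mathbb E_i\big[t_i\|v_i\|\big]+3\xi\|h\|_\sharp. \tag{11}$$

*The damaged rows.* By Lemma 8(a), $\|v_i\|\le\|h\|_\sharp+\|y_i\|_\sharp$. Therefore
$$\mathbb E_i\big[t_i\|v_i\|\big]\le2\xi\|h\|_\sharp+2\varepsilon^2\Delta. \tag{12}$$
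Next, write $h=\mathbb E_iv_i+y+s$, where $y+s=\mathbb E_iy_i$ and $\|y\|+a\|s\|_1\le\Delta$. We bound the three parts separately:

- Flatness gives $\|\mathbb E_iv_i\|_\infty\le a(\|h\|_\sharp+\Delta)$.
- Cauchy–Schwarz gives $a\|y_{R_i}\|_1\le\varepsilon\|y\|$.
- By (10), $\mathbb E_i\|s_{R_i\setminus K}\|_1\le\varepsilon^2\|s\|_1$.

As $h$ vanishes on $K$, these imply
$$\mathbb E_i\lambda_i\le\varepsilon\Delta+\xi(\|h\|_\sharp+\Delta). \tag{13}$$

*Misalignment.* Put $\bar P=\mathbb E_iP_{\mathcal H_i}$ and $h_\perp=h-P_{\mathcal G}h$. Then
$$u:=(I-\bar P)h_\perp=\mathbb E_i(I-P_{\mathcal W_i})y_i.$$
Lemma 8(a) gives $\|u\|_\sharp\le2\Delta$ and $\|\bar Pu\|\le\|u\|_\sharp$. Since $h_\perp=u+(I-\bar P)^{-1}\bar Pu$, we obtain $\|h_\perp\|_\sharp\le4\Delta/\theta$. By Lemma 5 and $B^Th=0$,
$$\tfrac34\|P_{\mathcal G}h\|\le\|B^Th_\perp\|\le3\|h_\perp\|_\sharp.$$
Hence
$$\|h\|_\sharp\le20\Delta/\theta. \tag{14}$$

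Substituting (12)–(14) into (11) yields
$$\Delta\le\big(3\varepsilon+3\xi+14\varepsilon^2+400\xi/\theta\big)\Delta\le\Delta/10.$$
So $\Delta=0$, and (14) gives $h=0$. ∎

### B.4 Recovering Every Direction

**Lemma 7.** *After $l\le r_1$ rounds, $\mathcal Z$ is $2$-flat, has dimension $l$, and agrees outside $K$ with an $l$-dimensional subspace of $\mathcal G$.*

*Proof.* The claim is clear for $l=0$. Assume it for some $l<r_1$. A unit vector $c\perp B^T\mathcal Z$ exists. Let $z$ be the corresponding minimizer.

By Lemma 8(c) and (9), $F(g)\le5\xi\|g\|$ for $g\in\mathcal G$. Lemma 5 provides a feasible $g\in\mathcal G$ of norm at most $4/3$, so $F(z)\le7\xi$.

If $x\in\mathcal Z$ equals $g\in\mathcal G$ outside $K$, then $\|x-g\|_\sharp\le4\xi\|g\|$. Thus $F(x)\le9\xi\|g\|$ and $\|B^Tx\|\ge(\frac34-12\xi)\|g\|$. Together these give $F(x)\le18\xi\|B^Tx\|$.

Suppose that $z=x+s$ with $x\in\mathcal Z$ and $s\in\mathbb R^K$. Since $c\perp B^Tx$,
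$$3\|s\|_\sharp\ge\|c-B^Tx\|\ge\max\{1,\|B^Tx\|\}.$$
Hence $s\neq0$ and $F(s)\le F(z)+F(x)\le75\xi\|s\|_\sharp$.

On the other hand, Lemma 8(a) gives $\|w_K\|_\sharp\le2\xi\|w\|\le4\xi\|w\|_\sharp$ for every $w\in\hat{\mathcal W}_i$. Therefore
$$\|s\|_\sharp\le\|s-w\|_\sharp+4\xi\big(\|s\|_\sharp+\|s-w\|_\sharp\big),$$
so $F(s)\ge\|s\|_\sharp/2$. This is a contradiction. Together with Lemma 6, it shows that $D_{K^c}(\mathcal Z+\operatorname{span}(z))$ is an $(l+1)$-dimensional subspace of $D_{K^c}\mathcal G$.

Now consider trimming. If a vector $x$ equals $g\in\mathcal G$ outside $K$, then for $j\notin K$,
$$|x_j|\le a\|g\|\le a\|x\|/\sqrt{1-\xi}.$$
By induction, trimming selects only coordinates in $K$, and each at most once. It ends with a $2$-flat subspace having the same image under $D_{K^c}$. By Lemma 8(c), this subspace has dimension $l+1$. ∎

*Proof of Theorem 2.* Apply Lemma 7 with $l=r_1$, followed by Lemma 8(c) with $T=K$. The last inequality is $a^2|K|\le\xi$. If $\alpha_{\max}\le10^{-12}\theta/\nu^2$, then $K$ is empty. ∎

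## Appendix C. Proof of Theorem 3

Take a rational $\tilde\nu\in(r+1,\nu)$ close to $\nu$. We reuse the blocks and the matrix $V$ of Appendix A.3, and pass to large dimensions as in its Step 2. All balanced spaces below are randomly permuted within $T_0$. Their average projection then has norm at most $r_2/(|T_0|-1)<1-\theta$.

In each construction, $L_i=U_iV^T$, where $U_i$ is an orthonormal basis with first column $u_1$. The second model changes only that column. Common data are formed as in Step 5.

*(a)* Let $\mathcal G=\operatorname{span}(u_1,\dots,u_{r_1})$, and let each $\mathcal H_i$ be a balanced $r_2$-space on $T_0$. In every source, reverse the sign of $u_1$ on the same fraction $t$ of its support. Both models are admissible, and each has $\bar\alpha\le t/(2\tilde\nu^2)$.

Choose the largest available $t\le2\alpha\tilde\nu^2\le1/2$. For large $n$, the two shared projections are at distance
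$$2\sqrt{t(1-t)}\ge\sqrt{2t}\ge\nu\sqrt\alpha.$$
Any estimator errs by at least half of this on one of the models.

*(b)* Remove from $T_0$ one more block of size $n_0/\tilde\nu$, with normalized indicator $u_0$. Since $\tilde\nu>r+1$, balanced $r_2$-spaces on the remainder still obey the leverage bound. Choose $\theta'\in(\theta,1)$ with $\theta'/\tilde\nu^2<\alpha$. Put
$$\mathcal G=\operatorname{span}(u_1,u_2,\dots,u_{r_1}),\qquad\mathcal G'=\operatorname{span}(u_0,u_2,\dots,u_{r_1}).$$

In a fraction $1-\theta'$ of the sources, the models coincide. There the column space is $\mathcal G+\mathcal G'$ plus a balanced $(r_2-1)$-space. In the other sources, the first model uses $\mathcal G$ plus a balanced $r_2$-space, and the second replaces $u_1$ by $u_0$.

The average unique projection has eigenvalue $1-\theta'$ on $u_0$ in the first model and on $u_1$ in the second. Both models are therefore admissible. Each has
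$$\bar\alpha\le\theta'\cdot\frac2{\tilde\nu}\cdot\frac1{2\tilde\nu}<\alpha,$$
and the strict inequalities survive rounding for large $N$. Since $\|P_{\mathcal G}-P_{\mathcal G'}\|=1$, the claim follows.

*(c)* Use the construction of (a), reversing one coordinate only. The shared subspaces differ, and the errors occupy a fraction at most $1/(2\tilde\nu)\le\alpha$ of one feature. ∎

## Appendix D. Auxiliary Lemma

We use freely that $\|x\|_\sharp\le\min\{\|x\|,a\|x\|_1\}$ and $\|x_T\|_\sharp\le\|x\|_\sharp$.

**Lemma 8.** *Let $T\subseteq[n]$ and $\rho=a^2|T|\le10^{-3}$.*

*(a) If $\mathcal W$ is $t$-flat with $t\ge1$, then $\|P_{\mathcal W}x\|\le t\|x\|_\sharp$ for all $x$. For $w\in\mathcal W$, we have $\|w_T\|\le t\sqrt\rho\,\|w\|$ and $a\|w_T\|_1\le t\rho\|w\|$.*

*(b) For all $x$, $\|x\|_\sharp\ge a\|x_T\|_1+\frac12\|x_{T^c}\|_\sharp$.*

*(c) Suppose $\mathcal W$ is $1$-flat, $\hat{\mathcal W}$ is $2$-flat, and they agree outside $T$. Then equality outside $T$ defines a linear bijection $w\mapsto\hat w$ between them, and*
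$$\|\hat w\|\le\tfrac32\|w\|,\qquad\|w-\hat w\|_\sharp\le4\rho\|w\|,\qquad\|P_{\mathcal W}-P_{\hat{\mathcal W}}\|\le4\sqrt\rho.$$

*Proof.* (a) If $x=y+s$, then $\|P_{\mathcal W}x\|\le\|y\|+ta\|s\|_1$. The other bounds follow from $\|w\|_\infty\le ta\|w\|$.

(b) The dual norm of $\|\cdot\|_\sharp$ is $\max\{\|\psi\|,\|\psi\|_\infty/a\}$. Let $\psi$ be a vector in the dual unit ball, supported on $T^c$, with $\psi^Tx=\|x_{T^c}\|_\sharp$. Then $a\operatorname{sgn}(x_T)+\psi/2$ is also in the dual unit ball. Pair it with $x$.

(c) By (a), $\|v_{T^c}\|^2\ge(1-4\rho)\|v\|^2$ on both subspaces. This gives the bijection and the first bound. The difference $w-\hat w$ is supported on $T$, with entries at most $4a\|w\|$ in absolute value. This gives the second bound, and also $\|w-\hat w\|\le4\sqrt\rho\,\|w\|$. For subspaces of equal dimension, $\|P_{\mathcal W}-P_{\hat{\mathcal W}}\|=\|(I-P_{\hat{\mathcal W}})P_{\mathcal W}\|$, and the third bound follows. ∎

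## References

- E. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *Journal of the ACM*, 2011.
- V. Chandrasekaran, S. Sanghavi, P. Parrilo, and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 2011.
- A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- Q. Feng, M. Jiang, J. Hannig, and J. S. Marron. Angle-based joint and individual variation explained. *Journal of Multivariate Analysis*, 2018.
- D. Hsu, S. Kakade, and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Transactions on Information Theory*, 2011.
- D. Liu and H. Weng. Robust multi-task learning for principal component analysis. arXiv:2609.20733, 2026.
- E. Lock, K. Hoadley, J. S. Marron, and A. Nobel. Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Annals of Applied Statistics*, 2013.
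- P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain. Non-convex robust PCA. *NeurIPS*, 2014.
- E. Ponzi, M. Thoresen, and A. Ghosh. RaJIVE: Robust angle based JIVE for integrating noisy multi-source data. arXiv:2101.09110, 2021.
- M. Rahmani and G. Atia. Low rank matrix recovery with simultaneous presence of outliers and sparse corruption. arXiv:1702.01847, 2017.
- C. Sagonas, Y. Panagakis, A. Leidinger, and S. Zafeiriou. Robust joint and individual variance explained. *CVPR*, 2017.
- N. Shi and R. Al Kontar. Personalized PCA: Decoupling shared and unique features. *JMLR*, 2024.
- N. Shi, S. Fattahi, and R. Al Kontar. Triple component matrix factorization: Untangling global, local, and noisy components. *JMLR*, 2024. arXiv:2404.07955.
- X. Song, Y. Yang, and C. Ma. Bias-corrected subspace intersection: Minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617, 2026.
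- J. Tanner and S. Vary. Compressed sensing of low-rank plus sparse matrices. arXiv:2007.09457, 2020.
- H. Xu, C. Caramanis, and S. Sanghavi. Robust PCA via outlier pursuit. *IEEE Transactions on Information Theory*, 2012.
- Y. Yang and C. Ma. Estimating shared subspace with AJIVE: The power and limitation of multiple data matrices. arXiv:2501.09336, 2025.
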